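\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\nat{\mathbb{N}}
\def\MM{\mathbb{M}}
\def\co{\mathop{\rm co}\nolimits}
\def\spn{\mathop{\rm span}\nolimits}
\def\tos{\rightrightarrows}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\I{{\cal I}}
\def\N{{\cal N}}
\def\PP{{\cal P}}
\def\U{{\cal U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Helly's theorem characterizes multistage strategy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spaces of adapted processes in finite discrete time share much of the convex geometry of Euclidean spaces. This paper shows that the geometry in turn forces the time structure. A separable closed space of random vectors satisfies Helly's theorem for almost sure convex constraints if and only if it is a scenariowise linear image of the space of finite-dimensional processes adapted to some finite filtration. The horizon and the dimensions are bounded in terms of the Helly number alone, and the Helly number is also the best constant in a stochastic Minkowski--Radon theorem. This gives an intrinsic description of the subspaces that multistage convex programs can represent, and a quantitative form of the recession condition used to close duality gaps.
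\end{abstract}

\section{Introduction}

Fix a probability space $(\Omega,\F,P)$ and let $L^0(\reals^m)$ be the space of $\reals^m$-valued random variables with the topology of convergence in probability. In multistage stochastic programming and in discrete-time finance, decisions are taken from the space
\[
\N=\{(x_t)_{t=0}^T\,|\,x_t\in L^0(\Omega,\F_t,P;\reals^{n_t})\}
\]
of processes adapted to a filtration $(\F_t)_{t=0}^T$, and constraints are imposed scenario by scenario. In general, $\N$ is neither finite-dimensional nor locally convex. Pennanen~\cite[Theorems~6 and~8]{pen11} showed that it nevertheless behaves like a Euclidean space: recession cones decide whether a convex feasible set is bounded, and they give a criterion for its projections to be closed. Both proofs work their way along the filtration. We ask whether a space of random variables can have a finite-dimensional convex geometry for any reason \emph{other} than a finite filtration.

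We measure dimension as Helly's theorem does. The \emph{Helly number} of a linear space $\U\subset L^0(\reals^m)$ is the least $h$ such that finitely many almost sure convex constraints have a common solution in $\U$ whenever any $h$ of them do. The definition mentions neither time nor information. We show first that $\N$ has Helly number at most $\prod_t(n_t+1)$, and that this is sharp. Our main result, Theorem~\ref{thm:main}, is the converse. If $\U$ is closed and separable and has a finite Helly number $h$, then there exist a filtration and random matrices $A_t$ such that
\begin{equation}\label{rep}
\U=\Big\{\sum_{t=0}^TA_tx_t\,\Big|\,x\in\N\Big\},
\end{equation}
with $T=h-2$ and $n_t=h-1-t$. The same conclusion follows from a much weaker looking hypothesis: every finite subset of $\U$ has a center in $\U$ that lies uniformly deep in its scenariowise convex hull.

The closedness theory of \cite{pen11} grew out of arbitrage theory, see \cite{str90,ds6}, and has been extended to general value functions by Pennanen and Perkki\"o~\cite{pp12,pp24}. Kabanov and Stricker~\cite{ks6} allow for delayed information, and Acciaio, Larsson and Schachermayer~\cite{als17} show that closedness may be lost when static option positions are added. In these works the information structure is part of the data, whereas here it is the conclusion. Our result is closer in spirit to the theorem of Hiai and Umegaki~\cite{hu77}, which recovers a random set from a stability property of its selections. The case $h=2$, $m=1$ is an $L^0$ analogue of the description of Grothendieck's $G$-spaces by Lindenstrauss and Wulbert~\cite{lw69}. In both of these there is only one stage to recover.

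The closest earlier results are combinatorial. Kardo\v s, Kr\'al', Liebenau and Mach~\cite{kklm17} proved that a finite matroid whose largest circuit has $\ell$ elements has depth between $\log_2\ell$ and $\ell^2$. Chan et al.~\cite{cckkp22} identified this depth with the least dual tree-depth that a representing matrix can be given by row operations; see also \cite{bkkps22}. For finite $\Omega$ and $m=1$, these results amount to our characterization, up to the constants. We use the related device of repeatedly contracting a largest circuit, which rests on a lemma of Seymour; see \cite{doo95,mnr19}. On a general probability space there is no matroid to start from, since elements of $L^0$ have no point values and $\U$ need not be the kernel of any family of continuous functionals. Moreover, the contractions have to be chosen measurably in uncountably many components at once. We overcome the first difficulty by a duality argument with measures that may be singular to $P$. We overcome the second by observing that, for largest circuits, lying in the same component is a closed condition.

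Section~\ref{sec:helly} computes the Helly number of $\N$. Section~\ref{sec:center} relates Helly numbers to centers and to annihilating measures, and Section~\ref{sec:filt} constructs the filtration. Section~\ref{sec:rec} returns to the recession conditions of \cite{pen11}, and Section~\ref{sec:fin} interprets the results in financial markets.

\section{Helly numbers}\label{sec:helly}

A \emph{constraint} is an $\F$-measurable mapping $C:\Omega\tos\reals^m$ with closed convex values. Its scenariowise recession cone is denoted by $C^\infty$. Relations between random objects are meant almost surely, and we use the standard measurability rules of \cite[Chapter~14]{rw98} without comment.

Let $\U\subset L^0(\reals^m)$ be a linear subspace. A family of constraints is \emph{feasible in $\U$} if some $u\in\U$ belongs to all of them. The \emph{Helly number} $h(\U)$ is the least positive integer $h$ such that a finite family is feasible in $\U$ whenever its subfamilies with at most $h$ members are. If there is no such integer, $h(\U)=\infty$. For the space of constants, Helly's theorem \cite[Theorem~21.6]{roc70} gives the value $m+1$.

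\begin{theorem}\label{thm:helly}
For every filtration, $h(\N)\le\prod_{t=0}^T(n_t+1)$.
\end{theorem}

\begin{proof}
Let $h'=\prod_{t=1}^T(n_t+1)$, so that $h'=1$ when $T=0$. Let $C_1,\ldots,C_N$ be constraints, any $(n_0+1)h'$ or fewer of which are feasible. For $I\subset\{1,\ldots,N\}$ with $1\le|I|\le h'$, let
\[
\D_I=\{x_0\,|\,x\in\N,\ x\in C_i\ \forall i\in I\}.
\]
This set is stable under convex combinations with $\F_0$-measurable weights. For each nonempty collection $\I$ of at most $n_0+1$ such index sets, the assumption gives an $x_0^\I\in\bigcap_{I\in\I}\D_I$. For every $\omega$, any $n_0+1$ of the polytopes $\co\{x_0^\I(\omega)\,|\,\I\ni I\}$ then intersect, so all of them do, by Helly's theorem in $\reals^{n_0}$. The weights that represent a common point form a nonempty polyhedron which depends $\F_0$-measurably on $\omega$. A measurable selection of the weights gives an $x_0$ that belongs to every $\D_I$.

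If $T=0$, we are done. Otherwise, any $h'$ of the constraints
\[
C_i'(\omega)=\{(x_1,\ldots,x_T)\,|\,(x_0(\omega),x_1,\ldots,x_T)\in C_i(\omega)\}
\]
have a common solution adapted to $(\F_t)_{t=1}^T$. By induction on $T$, all of them do.
\end{proof}

The bound is attained as soon as the filtration branches enough.

\begin{example}[Sharpness]
Assume that for each $t<T$ there is an $\F_{t+1}$-measurable $\eta_t$ with $P(\eta_t=i\,|\,\F_t)>0$ for $i=0,\ldots,n_t$. Let $a_{t,1},\ldots,a_{t,n_t}$ be a basis of $\reals^{n_t}$ and $a_{t,0}=-\sum_{i\ge1}a_{t,i}$. For each $j\in\prod_{t=0}^T\{0,\ldots,n_t\}$, consider the constraint
\[
\sum_{t=0}^Ta_{t,j_t}\cdot x_t\ge1\quad\text{on the event }\{\eta_t=j_t\ \forall t<T\}.
\]
Let $x\in\N$. Since $\min_ia_{t,i}\cdot x_t\le0$, we can choose $j_0,\ldots,j_T$ in turn so that, with positive probability, $a_{t,j_t}\cdot x_t\le0$ for all $t\le T$ and $\eta_t=j_t$ for all $t<T$. The whole family is thus infeasible.

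Now omit one index $k$. Put $M_t=\prod_{s<t}(n_s+1)$ and let $b_t$ solve $a_{t,i}\cdot b_t=M_t$ for all $i\ne k_t$. Let $x_t=b_t$ on $\{\eta_s=k_s\ \forall s<t\}$ and $x_t=0$ elsewhere. If $j$ first differs from $k$ at $t$, the left side of the $j$th constraint equals $M_t-\sum_{s<t}n_sM_s=1$ on its event. Hence $h(\N)=\prod_t(n_t+1)$.
\end{example}

Given $\F$-measurable $m\times n_t$ matrices $A_t$, we write $Ax=\sum_tA_tx_t$, so that the space in \eqref{rep} is $A\N$. More generally, \cite{pen11} studies the sets of feasible parameters
\begin{equation}\label{proj}
\{u\in L^0(\reals^m)\,|\,\exists x\in\N:\ (x,u)\in C\},
\end{equation}
where $C$ is a constraint in $\reals^n\times\reals^m$ and $n=\sum_tn_t$. We will need the following result, which is \cite[Theorem~8]{pen11}.

\begin{theorem}[Closedness criterion]\label{thm:cl}
If $\{x\in\N\,|\,(x,0)\in C^\infty\}$ is a linear space, then the intersection of \eqref{proj} with $L^p$ is $\sigma(L^p,L^q)$-closed, where $p\in[1,\infty]$ and $1/p+1/q=1$.
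\end{theorem}

In particular, $A\N$ is closed in $L^0$. Indeed, the theorem applies to the graph of $A$ under every probability $Q$ equivalent to $P$, and an almost surely convergent sequence converges in $L^1(Q)$ for a suitable $Q$.

\begin{corollary}\label{cor:proj}
We have $h(A\N)\le\prod_t(n_t+1)$. Any linear space of the form \eqref{proj} has Helly number at most $(m+1)\prod_t(n_t+1)$.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:helly} to the preimages of the constraints under $A$. For the second, regard $u$ as a decision at an extra stage with $\F_{T+1}=\F$, and replace each constraint $C_i$ by $C\cap(\reals^n\times C_i)$.
\end{proof}

\begin{example}[Two unrelated signals]
Let $\Omega=[0,1]^2$ with the Lebesgue measure, and let $\U$ consist of the sums $a(\omega_1)+b(\omega_2)$ with $a$ and $b$ measurable. Split $[0,1]$ into $k\ge2$ equal intervals $J_i$, indexed cyclically. Require $u\ge1$ on $J_i\times J_i$ and $u\le0$ on $J_i\times J_{i+1}$. Any $2k-1$ of these $2k$ constraints can be met with step functions. If all of them were met, then for almost all choices of $s_i,t_i\in J_i$, the sum $\sum_i[a(s_i)+b(t_i)]$ would be both at least $k$ and at most $0$. Thus $h(\U)=\infty$, and $\U$ is not of the form \eqref{proj} for any finite filtration.
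\end{example}

\section{Centers and annihilating measures}\label{sec:center}

In this section, $\U$ is an arbitrary closed linear subspace of $L^0(\reals^m)$. Given a real $\kappa\ge1$, we call $\bar u$ a \emph{$\kappa$-center} of $u^1,\ldots,u^k$ if
\begin{equation}\label{center}
\bar u\in\frac1\kappa u^i+\Big(1-\frac1\kappa\Big)\co\{u^1,\ldots,u^k\},\qquad i=1,\ldots,k,
\end{equation}
where the convex hull is taken scenariowise. The space $\U$ is \emph{$\kappa$-centered} if it contains a $\kappa$-center of each of its nonempty finite subsets. The Minkowski--Radon theorem says that $\reals^m$ is $(m+1)$-centered. Its classical derivation from Helly's theorem (see \cite{dgk63}) carries over unchanged.

\begin{lemma}\label{lem:hc}
If $h=h(\U)$ is finite, then $\U$ is $h$-centered.
\end{lemma}

\begin{proof}
With $\kappa=h$, the constraints \eqref{center} with indices $i_1,\ldots,i_h$, not necessarily distinct, are all met by $(u^{i_1}+\cdots+u^{i_h})/h$.
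\end{proof}

To go in the other direction, we introduce coordinates. Assume that $\U$ is $\kappa$-centered. A sequence $e=(e_j)_{j\in\nat}$ in $\U$ is \emph{saturated} if its range is a vector space over the rationals and contains a $\kappa$-center of each of its nonempty finite subsets. By adding rational combinations and centers repeatedly, any countable subset of $\U$ can be enlarged to a saturated sequence.

Fix a saturated $e$ and versions of its terms. We view $e$ as a random element of the Polish space $\MM=\reals^{m\times\nat}$ of matrices $z$ with columns $z_j\in\reals^m$, and denote its law by $\mu$. Let $Z_0$ be the set of those $z$ whose columns satisfy every rational linear relation and every inclusion of the form \eqref{center} that the corresponding $e_j$ satisfy almost surely. These are countably many closed conditions, so $Z_0$ is closed and $\mu(Z_0)=1$. For $\theta\in\reals^m$ and a finitely supported real sequence $a$, write
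\[
\theta z=(\theta\cdot z_j)_{j\in\nat}\in\reals^\nat,\qquad za=\sum_ja_jz_j,\qquad\phi_a(z,\theta)=\theta\cdot za.
\]
Note that $ea\in\U$.

Given a nonempty compact $K\subset Z_0$, let $X_K=K\times\{\theta\in\reals^m\,|\,|\theta|=1\}$. Let $\PP_K$ be the set of Borel probability measures $\pi$ on $X_K$ with $\int\phi_a\,d\pi=0$ for all $a$. It is convex and weak*-compact. It is nonempty since it contains the uniform measure on $\{(z,\theta),(z,-\theta)\}$. No absolute continuity with respect to $\mu$ is required. The next proof follows de Branges' approach~\cite{deb59} to the Stone--Weierstrass theorem; its first step is due to Douglas~\cite{dou64}.

\begin{lemma}\label{lem:ext}
The support of an extreme point of $\PP_K$ has at most $\kappa$ points.
\end{lemma}

\begin{proof}
Let $\pi$ be extreme. The constants and the functions $\phi_a$ span a dense subspace of $L^1(\pi)$. Otherwise they would be annihilated by a nonzero $b\in L^\infty(\pi)$ with $|b|\le1$, and $\pi$ would be the midpoint of $(1\pm b)\pi\in\PP_K$. Every integrable function with mean zero is therefore an $L^1(\pi)$-limit of functions $\phi_a$ with rational $a$. By saturation, each such $\phi_a$ equals $\theta\cdot z_j$ on $X_K$ for some $j$.

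Suppose the support contains $k$ points. Partition $X_K$ into Borel sets $B_1,\ldots,B_k$ of positive measure and put $g_i=\chi_{B_i}/\pi(B_i)$. Given $\eps>0$, choose $\psi_i=\theta\cdot z_{j_i}$ with $\|1+\psi_i-g_i\|_{L^1(\pi)}\le\eps$. Let $e_l$ be a $\kappa$-center of $e_{j_1},\ldots,e_{j_k}$ and $\psi=\theta\cdot z_l$. By the definition of $Z_0$,
\[
1+\psi\ge\frac1\kappa\max_i(1+\psi_i)+\Big(1-\frac1\kappa\Big)\min_i(1+\psi_i)
\]
at every point of $X_K$. Integration gives
\[
1\ge\frac1\kappa\int\max_ig_i\,d\pi+\Big(1-\frac1\kappa\Big)\int\min_ig_i\,d\pi-k\eps\ge\frac k\kappa-k\eps.
\]
Letting $\eps\to0$, we get $k\le\kappa$.
\end{proof}

A \emph{circuit} of a subset $S$ of a vector space is a minimal linearly dependent subset of $S\setminus\{0\}$. Equivalently, it is a finite subset of $S\setminus\{0\}$ whose linear relations are the multiples of a single relation with no zero coefficient. For $Z\subset\MM$, let
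\[
S(Z)=\{\theta z\,|\,\theta\in\reals^m,\ z\in Z\}\subset\reals^\nat.
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Let $g$ be a continuous function on $X_K$. Assume that for every set of at most $\kappa$ points of $X_K$, some $\phi_a$ satisfies $\phi_a\le g$ on that set. Then, for every $\eps>0$, some $\phi_a$ satisfies $\phi_a\le g+\eps$ on all of $X_K$.
\item[(b)] The circuits of $S(Z_0)$ have at most $\kappa$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimax theorem, applied on the weak*-compact set of all probability measures on $X_K$, gives
\[
\inf_a\max_{X_K}(\phi_a-g)=\max_{\pi\in\PP_K}\int(-g)\,d\pi.
\]
The maximum on the right is attained at an extreme point $\pi$. By Lemma~\ref{lem:ext}, some $\phi_a$ is below $g$ on the support of $\pi$, so $\int g\,d\pi\ge\int\phi_a\,d\pi=0$. This proves (a).

Let $\{\theta_1z^1,\ldots,\theta_kz^k\}$ be a circuit with $k$ elements and $K=\{z^1,\ldots,z^k\}$. After multiplying the $\theta_i$ by nonzero scalars, we have $|\theta_i|=1$ and $\sum_ic_i\theta_iz^i=0$ for positive weights $c_i$ that sum to one. The points $(z^i,\theta_i)$ are distinct: if two of them coincided, minimality would force $k=2$ and then $\theta_1z^1=0$. The relation is unique up to a factor, so $\sum_ic_i\delta_{(z^i,\theta_i)}$ is the only element of $\PP_K$ carried by these points. It is therefore extreme, and $k\le\kappa$.
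\end{proof}

A first consequence is that Lemma~\ref{lem:hc} can be reversed with no loss in the constant.

\begin{theorem}\label{thm:center}
A closed subspace $\U\subset L^0(\reals^m)$ is $\kappa$-centered if and only if $h(\U)\le\kappa$. In particular, the least such $\kappa$ is an integer.
\end{theorem}

\begin{proof}
The sets in \eqref{center} grow with $\kappa$, so one implication is Lemma~\ref{lem:hc}. Assume that $\U$ is $\kappa$-centered. Let $C_1,\ldots,C_N$ be constraints such that, for each index set $I$ with $1\le|I|\le\kappa$, some $u^I\in\U$ belongs to $C_i$ for all $i\in I$. The polytopes $D_i=\co\{u^I\,|\,I\ni i\}$ satisfy $D_i\subset C_i$. Take a saturated sequence $e$ with $u^I=e_{j(I)}$, and increasing compact sets $K^\nu\subset Z_0$ with $\mu(K^\nu)\to1$. Define
\[
g(z,\theta)=\min_i\max_{I\ni i}\ \theta\cdot z_{j(I)}.
\]
Given at most $\kappa$ points $(z,\theta)$, choose a minimizing $i$ for each and collect these in a set $I$. Then $\theta\cdot z_{j(I)}\le g$ at all these points. By Lemma~\ref{lem:local}(a), there is an $a^\nu$ with $\phi_{a^\nu}\le g+1/\nu$ on $X_{K^\nu}$. On the event $\{e\in K^\nu\}$, the vector $ea^\nu$ is thus within distance $1/\nu$ of every $D_i$.

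The sequence $(ea^\nu)\subset\U$ is almost surely bounded. By Koml\'os' theorem in the form of \cite[Lemma~4]{pen11}, it has convex combinations of its tails that converge almost surely. The limit is in $\U$ and in every $D_i$.
\end{proof}

A second consequence is a test for membership in $\U$. For a linear functional $\lambda$ on $\reals^\nat$, let $\lambda(z)\in\reals^m$ be the vector obtained by applying $\lambda$ to each row of $z$. We do not ask $\lambda$ to be continuous or even measurable.

\begin{lemma}\label{lem:member}
Let $b:\MM\to\reals^m$ be Borel. If there is a linear functional $\lambda$ on $\reals^\nat$ such that $b(z)=\lambda(z)$ on a Borel set $Z^*$ with $\mu(Z^*)=1$, then $b(e)\in\U$.
\end{lemma}

\begin{proof}
Given $\eps\in(0,1)$, Lusin's theorem provides a compact $K\subset Z^*\cap Z_0$ with $\mu(K)\ge1-\eps$ on which $b$ is continuous. Let $g(z,\theta)=\theta\cdot b(z)=\lambda(\theta z)$ on $X_K$. On any finite-dimensional subspace of $\reals^\nat$, the functional $\lambda$ agrees with a finite combination of coordinates. Hence $g$ agrees with some $\phi_a$ on any finite subset of $X_K$. Lemma~\ref{lem:local}(a) gives an $a$ with $|za-b(z)|\le\eps$ on $K$. Thus $b(e)$ is a limit in probability of elements of $\U$.
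\end{proof}

\section{Recovering the filtration}\label{sec:filt}

Let $S$ be a subset of a real vector space with $S=-S$. Lying in a common circuit is an equivalence relation on $S\setminus\{0\}$. It is reflexive since $\{v,-v\}$ is a circuit, and transitivity is a standard fact about finite sets of vectors; see \cite[Section~4.1]{oxl11}. The classes are the \emph{components} of $S$. Every linear relation in $S\setminus\{0\}$ is a sum of relations supported by circuits, so the spans of the components form a direct sum.

The following is the form of Seymour's lemma (see \cite{doo95}) that we need. We include a proof for completeness.

\begin{lemma}\label{lem:sey}
If $B$ and $D$ are circuits in the same component and $\spn B\cap\spn D=\{0\}$, then $S$ has a circuit with more than $(|B|+|D|)/2$ elements.
\end{lemma}

\begin{proof}
Let $H=\spn B\oplus\spn D$. We say that a subspace of $H$ \emph{splits} if it contains both summands of each of its elements. For finite $G\subset S$, let $N(G)=H\cap\spn G$.

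Take a circuit $F$ that meets both $B$ and $D$, and let $G=F\setminus(B\cup D)$. The relation of $F$ gives an element $b+d$ of $N(G)$ in which $b$ is a nontrivial combination of $F\cap B$ and $d\in\spn D$. The set $G\cup(F\cap B)$ is a proper subset of $F$ and thus independent, so $b\notin N(G)$. Hence $N(G)$ does not split.

Now let $G$ be a smallest set for which $N=N(G)$ does not split. It is nonempty and independent. For $v\in G$, the space $N(G\setminus\{v\})$ is the kernel in $N$ of the $v$th coordinate with respect to $G$. It splits, so it is a hyperplane of $N$. These hyperplanes all coincide, since otherwise $N$ would be the sum of two of them and would split. Their intersection is $\{0\}$. Thus $N$ is a line, spanned by a vector
\[
b+d=\sum_{v\in G}\gamma_vv
\]
in which $b\in\spn B$, $d\in\spn D$ and all $\gamma_v$ are nonzero. In particular, $G$ is disjoint from $B\cup D$.

Let $\sum_{v\in B}\beta_vv=0$ be the relation of $B$ and write $b=\sum_{v\in B}r_v\beta_vv$. Since $b\ne0$, the numbers $r_v$ take at least two values, and one of these, $r$ say, is taken at most $|B|/2$ times. Then $b=\sum_v(r_v-r)\beta_vv$ is a combination, with nonzero coefficients, of a proper subset $B'\subset B$ with $|B'|\ge|B|/2$. Choose $D'\subset D$ likewise. We have found a relation on $G\cup B'\cup D'$ with no zero coefficient. It is unique up to a factor, because $N$ is a line and both $G$ and $B'\cup D'$ are independent. So $G\cup B'\cup D'$ is a circuit of the required size.
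\end{proof}

We apply this to $S=S(Z)$ with $Z\subset\MM$. Let $\Lambda_\alpha$ be the span of a component $\alpha$. For a fixed $z$, all nonzero vectors $\theta z$ lie in one component: two parallel ones form a circuit, and two independent ones form a circuit together with their sum. The components thus partition $Z\setminus\{0\}$ into sets $Z_\alpha$. If $0\in Z$, we give it an index of its own, with $Z_\alpha=\{0\}$, $\Lambda_\alpha=\{0\}$ and no circuits.

The next lemma picks one largest circuit from each component in a measurable way. It is essential that the choice is the same for all $z\in Z_\alpha$, which an ordinary selection theorem would not guarantee.

\begin{lemma}\label{lem:select}
Let $\ell\ge2$ and let $Z\subset\MM$ be $\sigma$-compact. Assume that the circuits of $S(Z)$ have at most $\ell$ elements. Then there is a Borel mapping $W:Z\to\reals^{(\ell-1)\times\nat}$ with a constant value $W_\alpha$ on each $Z_\alpha$ and with the following property. If $\alpha$ contains a circuit of size $\ell$, the rows of $W_\alpha$ are $\ell-1$ distinct elements of such a circuit. Otherwise, $W_\alpha=0$.
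\end{lemma}

\begin{proof}
The set $S=S(Z)$ is $\sigma$-compact. Linear dependence of finitely many vectors of $\reals^\nat$ is a closed condition, since it means that all maximal minors vanish. The ordered circuits of size $k$ therefore form the intersection of a closed and an open subset of $S^k$, which is $\sigma$-compact. Taking projections, we see that the set of pairs of vectors in a common circuit is $\sigma$-compact. So is the set $\Gamma$ of matrices whose rows are $\ell-1$ distinct elements of a circuit of size $\ell$. We may assume that $\Gamma\ne\emptyset$.

Let $\Gamma_\alpha$ be the set of matrices in $\Gamma$ with rows in $\alpha$, and let $R=\bigcup_\alpha Z_\alpha\times\Gamma_\alpha$. A pair $(z,V)\in Z\times\Gamma$ is in $R$ exactly when some row of $z$ lies in a common circuit with the first row of $V$. Hence $R$ is $\sigma$-compact.

Two matrices in $\Gamma$ belong to the same $\Gamma_\alpha$ if and only if their $2\ell-2$ rows are linearly dependent. One direction holds because the $\Lambda_\alpha$ form a direct sum. The other follows from Lemma~\ref{lem:sey}, because no circuit has more than $\ell$ elements. Each $\Gamma_\alpha$ is therefore \emph{closed} in $\Gamma$.

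Every nonempty compact metric space is a continuous image of the Cantor set. There is thus a continuous surjection $\gamma$ from a closed set $F\subset[0,\infty)$ onto $\Gamma$. For $z\in Z_\alpha$, let $r(z)$ be the least element of the closed set $\gamma^{-1}(\Gamma_\alpha)$, or $+\infty$ if this set is empty. For real $c$, the set $\{z\,|\,r(z)\le c\}$ is the projection of the $\sigma$-compact set
\[
\{(z,s)\in Z\times F\,|\,s\le c,\ (z,\gamma(s))\in R\},
\]
so $r$ is Borel. Put $W=\gamma\circ r$ where $r$ is finite and $W=0$ elsewhere.
\end{proof}

Factoring out the chosen circuits shortens the largest circuit. Each repetition of this step will produce one decision stage.

\begin{lemma}\label{lem:factor}
Let $\mu$ be a Borel probability measure on $\MM$ carried by a $\sigma$-compact set $Z$. Assume that the circuits of $S(Z)$ have at most $\ell\ge1$ elements, and let $n_t=\ell-1-t$ for $t=0,\ldots,\ell-2$. Then there are a Borel set $Z^*\subset Z$ with $\mu(Z^*)=1$ and Borel mappings $A_t:Z^*\to\reals^{m\times n_t}$ and $W_t:Z^*\to\reals^{n_t\times\nat}$ such that
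\begin{enumerate}
\item[(a)] $z=\sum_tA_t(z)W_t(z)$ for all $z\in Z^*$;
\item[(b)] for every $t$ and every function $\xi:\prod_{s\le t}\reals^{n_s\times\nat}\to\reals^{n_t}$, there is a linear functional $\lambda$ on $\reals^\nat$ with
\[
\lambda(z)=A_t(z)\,\xi(W_0(z),\ldots,W_t(z))\qquad\forall z\in Z^*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $\ell$. If $\ell=1$, there are no circuits, so $Z=\{0\}$ and the empty sum will do.

Let $\ell\ge2$ and take $W$ from Lemma~\ref{lem:select}. Enumerate the subsets of $\nat$ of size $\ell-1$. If $W_\alpha\ne0$, let $J$ be the first of them for which the column submatrix $(W_\alpha)_J$ is invertible, and put $a_\alpha(v)=v_J(W_\alpha)_J^{-1}$ for row vectors $v\in\reals^\nat$. If $W_\alpha=0$, put $a_\alpha=0$. In both cases, the linear mapping
\[
\Pi_\alpha v=v-a_\alpha(v)W_\alpha
\]
takes $\Lambda_\alpha$ into itself, and its kernel is the row space of $W_\alpha$. For $z\in Z_\alpha$, we apply these mappings row by row and define
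\[
A_0(z)=a_\alpha(z),\qquad W_0(z)=W_\alpha,\qquad z'=\Pi_\alpha z=z-A_0(z)W_0(z).
\]
All three are Borel functions of $(z,W(z))$ and hence of $z$.

We claim that the circuits of $S(\{z'\,|\,z\in Z\})$ have fewer than $\ell$ elements. Since the $\Lambda_\alpha$ form a direct sum, such a circuit lies in one $\Lambda_\alpha$. It is then the one-to-one image under $\Pi_\alpha$ of a subset $D$ of the component $\alpha$. If $W_\alpha=0$, then $D$ is itself a circuit in $\alpha$, and $|D|<\ell$. Otherwise, let $B_0$ be the set of rows of $W_\alpha$ and $B\supset B_0$ a circuit of size $\ell$. As $B_0$ is a basis of the kernel of $\Pi_\alpha$, the linear relations on $D\cup B_0$ correspond one-to-one to those on $\Pi_\alpha D$. They thus form a line, whose support is a circuit of $S(Z)$ containing $D$. If $|D|\ge\ell$, this circuit must be $D$, with $|D|=\ell$. Both $\spn D$ and $\spn\Pi_\alpha D$ then have dimension $\ell-1$, so $\spn D\cap\spn B=\{0\}$. Lemma~\ref{lem:sey} now gives a circuit with more than $\ell$ elements. This contradiction proves the claim.

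By Lusin's theorem, there is a set $Z_1\subset Z$ of full measure which is a countable union of compact sets on each of which $z\mapsto z'$ is continuous. Its image $Z'$ is $\sigma$-compact and carries the image of $\mu$. The induction hypothesis gives a set $(Z')^*$ and mappings $A'_t$ and $W'_t$. Let $Z^*=\{z\in Z_1\,|\,z'\in(Z')^*\}$ and, for $t\ge1$,
\[
A_t(z)=A'_{t-1}(z'),\qquad W_t(z)=W'_{t-1}(z').
\]
Then (a) holds.

To prove (b), it suffices to define $\lambda$ separately on each $\Lambda_\alpha$ and to extend it linearly from their direct sum to $\reals^\nat$. For $t=0$, put $\lambda(v)=a_\alpha(v)\xi(W_\alpha)$ on $\Lambda_\alpha$. For $t\ge1$, the induction hypothesis, applied to the function $\xi(W_\alpha,\cdot)$, gives a linear functional $\lambda_\alpha$ with
\[
\lambda_\alpha(z')=A'_{t-1}(z')\,\xi(W_\alpha,W'_0(z'),\ldots,W'_{t-1}(z'))\qquad\forall z'\in(Z')^*.
\]
Put $\lambda=\lambda_\alpha\circ\Pi_\alpha$ on $\Lambda_\alpha$. In both cases the required identity holds on every $Z^*\cap Z_\alpha$.
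\end{proof}

We can now prove the main result. The filtration in (c) and (d) is part of the conclusion.

\begin{theorem}\label{thm:main}
For a separable closed linear subspace $\U\ne\{0\}$ of $L^0(\reals^m)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $h(\U)<\infty$.
\item[(b)] $\U$ is $\kappa$-centered for some $\kappa$.
\item[(c)] $\U=A\N$ for some finite filtration $(\F_t)_{t=0}^T$, dimensions $n_t$ and $\F$-measurable matrices $A_t$.
\item[(d)] $\U$ is of the form \eqref{proj} for some finite filtration, dimensions $n_t$ and constraint $C$.
\end{enumerate}
In this case, $h=h(\U)$ is the least $\kappa$ in (b), every representation (c) satisfies $\prod_t(n_t+1)\ge h$, and there is one with
\[
T=h-2\quad\text{and}\quad n_t=h-1-t.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:center} covers the claims about (b). Clearly (c) implies (d). Corollary~\ref{cor:proj} shows that (d) implies (a) and gives the lower bound on the product.

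Assume (a). Since $\U$ is $h$-centered and nonzero, $h\ge2$. Take a saturated sequence $e$, with $\kappa=h$, that is dense in $\U$. Its law $\mu$ is carried by a $\sigma$-compact set $Z\subset Z_0$. By Lemma~\ref{lem:local}(b), we may apply Lemma~\ref{lem:factor} with $\ell=h$. Extend the resulting mappings by zero outside $Z^*$, and define
\[
\F_t=\sigma(W_0(e),\ldots,W_t(e)),\qquad Ax=\sum_{t=0}^{h-2}A_t(e)x_t.
\]
Every $\F_t$-measurable $x_t$ can be written as $\xi(W_0(e),\ldots,W_t(e))$ with $\xi$ Borel. By Lemma~\ref{lem:factor}(b) and Lemma~\ref{lem:member}, $A_t(e)x_t\in\U$. Thus $A\N\subset\U$. By Lemma~\ref{lem:factor}(a), $e_j=Ax$, where $x_t$ is the $j$th column of $W_t(e)$. Thus $A\N$ is dense in $\U$. Since $A\N$ is closed, the two spaces are equal.
\end{proof}

\begin{remark}
Separability is automatic when $\F$ is countably generated up to null sets. It was used only to make $e$ dense, and we do not know whether it can be dropped. The representation has $h(h-1)/2$ decision variables in total. It is not unique, and we do not claim that this number is optimal. For $h=2$, the theorem says that $\U$ consists of the $\F_0$-measurable multiples of a single random vector.
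\end{remark}

\begin{remark}
A quantitative hypothesis is needed. Let $\Omega$ be the disjoint union of sets $\Omega_k$, $k\ge2$, each consisting of $k$ atoms, and let $\U$ be the space of real functions that sum to zero on every $\Omega_k$. Since $\U$ is a product of finite-dimensional spaces, it satisfies the boundedness criterion of \cite[Theorem~6]{pen11}: a nonempty feasible set is almost surely bounded exactly when it has no nonzero direction of recession in $\U$. However, the $k$ constraints $u(\omega)=1$, $\omega\in\Omega_k$, form a minimal infeasible family, so $h(\U)=\infty$.
\end{remark}

\section{Some recession criteria}\label{sec:rec}

In this section, $\U=A\N$ and $h\ge2$ is an integer with $h\ge h(\U)$. This covers $\N$ itself on any probability space, with $h=\prod_t(n_t+1)$. By Theorem~\ref{thm:main}, it also covers every separable closed space that is $\kappa$-centered for some $\kappa$. All such spaces inherit the closedness criterion.

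\begin{corollary}\label{cor:cl}
Let $C$ be a constraint in $\reals^m\times\reals^k$ such that $\{u\in\U\,|\,(u,0)\in C^\infty\}$ is linear. Then $\{w\in L^p\,|\,\exists u\in\U:\ (u,w)\in C\}$ is $\sigma(L^p,L^q)$-closed.
\end{corollary}

\begin{proof}
We may assume that the set is nonempty. By \cite[Corollary~8.3.4]{roc70}, the constraint $\{(x,w)\,|\,(Ax,w)\in C\}$ then has the recession cone $\{(x,w)\,|\,(Ax,w)\in C^\infty\}$, so Theorem~\ref{thm:cl} applies to it.
\end{proof}

Closedness in turn extends Helly's theorem to infinite families, as in the finite-dimensional result \cite[Corollary~21.3.2]{roc70}.

\begin{theorem}\label{thm:inf}
Let $(C_i)_{i=1}^\infty$ be constraints such that $\{u\in\U\,|\,u\in C_i^\infty\ \forall i\}$ is linear. If any $h$ of them are feasible in $\U$, then the whole family is.
\end{theorem}

\begin{proof}
For each $k$, there is a $u^k\in\U$ that belongs to $C_1,\ldots,C_k$. With $d$ denoting the Euclidean distance, let $\rho_i=i(1+\max_{k\le i}d(u^k,C_i))$ and
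\[
C(\omega)=\{(u,w)\in\reals^m\times\reals\,|\,d(u,C_i(\omega))\le\rho_i(\omega)w\ \ \forall i\}.
\]
Then $(u^k,1/k)\in C$ for every $k$. Moreover, $(u,0)\in C^\infty$ if and only if $u\in C_i^\infty$ for all $i$. By Corollary~\ref{cor:cl}, there is a $u\in\U$ with $(u,0)\in C$, and this $u$ belongs to every $C_i$.
\end{proof}

This gives the linearity condition a geometric meaning. It holds exactly when the feasible set is symmetric about one of its points, up to a factor that does not depend on the constraint.

\begin{corollary}[Minkowski--Radon theorem]\label{cor:mr}
Let $C$ be a constraint for which $\C=\{u\in\U\,|\,u\in C\}$ is nonempty. The cone $\{u\in\U\,|\,u\in C^\infty\}$ is linear if and only if there is a $\bar u\in\C$ such that
\begin{equation}\label{refl}
\bar u+\frac{\bar u-u}{h-1}\in\C\qquad\forall u\in\C.
\end{equation}
\end{corollary}

\begin{proof}
Assume \eqref{refl} and let $v$ be in the cone. Taking $u=\bar u+\nu v$ for $\nu=1,2,\ldots$ shows that $-v\in C^\infty$, so the cone is linear.

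Conversely, assume linearity. For each rational $q\in\reals^m$, the essential infimum of $|u-q|$ over $u\in\C$ is the infimum over a countable subfamily. Let $(u^i)$ enumerate all these subfamilies. Every $u\in\C$ then lies almost surely in the closure of $\{u^i(\omega)\,|\,i\ge1\}$. The constraints $C_i=\frac1hu^i+(1-\frac1h)C$ are contained in $C$ and have the recession cone $C^\infty$. Any $h$ of them are met by the average of the corresponding $u^i$. Theorem~\ref{thm:inf} gives a $\bar u\in\C$ that belongs to all $C_i$. This is \eqref{refl} for $u=u^i$, and the general case follows since $C$ is closed-valued.
\end{proof}

Suppose that $U(\cdot,\omega)$ is concave and nonnegative on $C(\omega)$. By \eqref{refl}, $U(\bar u)\ge U(u)/h$ almost surely for every $u\in\C$. One feasible strategy thus secures a fixed fraction of the utility of every competitor, in almost every scenario and for all such utility functions.

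\section{Applications to financial markets}\label{sec:fin}

The first two examples use the Helly number of a given market. The last one starts without a market model and constructs one.

\begin{example}[Superhedging in several models]
In the illiquid market of \cite[Section~4]{pen11}, there are $d$ assets, and a strategy superhedges a claim process $u$ if
\[
\Delta x_t+u_t\in C_t,\quad x_t\in D_t,\quad t=0,\ldots,T,\qquad x_{-1}=x_T=0.
\]
Here the closed convex sets $C_t$ and $D_t$ describe trading costs and portfolio restrictions. Each triple $(C,D,u)$ defines one constraint on $(x_0,\ldots,x_{T-1})$. By Theorem~\ref{thm:helly}, finitely many triples admit a common superhedging strategy as soon as any $(d+1)^T$ of them do. No arbitrage or integrability assumption is needed, and the number of scenarios plays no role.
\end{example}

\begin{example}[A dominating portfolio]
Let $\U=\{\sum_{t<T}x_t\cdot\Delta s_{t+1}\,|\,x\in\N\}$ be the space of gains from frictionless trading in $d$ risky assets with discounted prices $s$. Take $C=[-1,\infty)$ and $h=(d+1)^T$ in Corollary~\ref{cor:mr}. The linearity condition becomes the no-arbitrage condition $\U\cap L^0_+=\{0\}$. It therefore holds if and only if there is a $\bar u\in\U$ such that
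\[
1+u\le(d+1)^T(1+\bar u)
\]
for every $u\in\U$ with $1+u\ge0$.
\end{example}

\begin{example}[Markets without a given time structure]
Let $\U\subset L^0(\reals)$ be any separable closed space of payoffs available at zero cost. It may be generated by infinitely many securities or by traders with unrelated information. Assume that there is a $\delta\in(0,1/2]$ such that, for any $u^1,\ldots,u^k\in\U$, some $\bar u\in\U$ satisfies
\[
\delta\max_iu^i+(1-\delta)\min_iu^i\ \le\ \bar u\ \le\ (1-\delta)\max_iu^i+\delta\min_iu^i.
\]
This says that $\U$ is $1/\delta$-centered. By Theorem~\ref{thm:main}, $\U$ is then the space of gains of a single trader who acts on fewer than $1/\delta$ dates and chooses among fewer than $1/\delta$ contracts on each. The contracts of date $t$ have the payoffs $A_t$. As in the delayed information model of \cite{ks6}, these need not be known on date $t+1$.

The fundamental theorem of asset pricing then holds with no closure taken in the no-arbitrage condition. Indeed, assume that $\U\cap L^0_+=\{0\}$. Corollary~\ref{cor:cl} with $C=\{(u,w)\,|\,w\le u\}$ shows that the cone $(\U-L^0_+)\cap L^1$ is closed. This cone contains $-L^1_+$ and meets $L^1_+$ only at the origin. The Kreps--Yan theorem (see \cite{ds6}) thus gives a probability $Q$, equivalent to $P$ and with a bounded density, under which its elements have nonpositive expectations. By monotone convergence, $E^Qu\le0$ for every $u\in\U$ that is bounded from below.
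\end{example}

\end{document}
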